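\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\mt}{m_{\text{tot}}}
\newcommand{\env}{\underline{R}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Load--Budget Trade-off for Layered Coded Caching with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits coded caching with layered files, unequal distortion targets, and a total memory budget that the server divides among the users. For uncoded placement and at least as many files as users, Ibrahim, Zewail and Yener have identified the minimum worst-case delivery load as the lower convex envelope of an explicit set of points. A short proof of this result is given. The converse uses one compression argument, one random ordering of the users, and one supporting line. It treats all layers together and requires neither a linear program nor an earlier caching bound. The proof also determines which of the points lie on the envelope, which corrects the original statement and its allocation rule. As a byproduct, the same trade-off is shown to hold when users may cache uncoded bits of any layer and need only meet their distortion targets.
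\end{abstract}

\section{Introduction}
Coded caching \cite{MN} fills the users' memories ahead of time so that one transmission can later serve several different requests. When the content is video, the users rarely need the same quality, and it is natural to encode each file in layers. Reference \cite{HELT} has studied the distortion attainable in such a system, and reference \cite{YG} has studied the delivery load for given distortion targets and cache sizes. Reference \cite{IZY} has let the server choose the cache sizes under a total budget. Its main result, \cite[Theorem 1]{IZY}, gives the optimal trade-off between the load and the budget under uncoded placement, when there are at least as many files as users.

The proof in \cite{IZY} is the only one of this result that we know. Its converse starts from the bound in \cite[Theorem 1]{IZY2}, which is a linear program with a variable for each ordering of the users and a constraint for each subset of them. This bound is specialized to one layer, and the resulting bounds are added over the layers. A second linear program then allocates the memory. Two of these steps are left to the reader, namely the solution of the second program and the justification for adding the bounds. The latter needs an argument, since a signal may mix several layers.

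For a single layer, several converses are available. References \cite{WTP1,WTP2} have combined the acyclic bound of index coding \cite{BBJK} with a count of subfiles and an elimination of variables. Reference \cite{YMA} has introduced a virtual user who decodes the requests one after another. Reference \cite{KNL} has shortened the derivation by means of a general data exchange bound, which it proves by induction, followed by Jensen's inequality.

In this work, we prove the layered result directly. In particular, we observe that the transmitted signal can replace certain bits in the description of the library. Since that description cannot be compressed, the signal is at least as long as the bits it replaces. A random ordering of the users turns this into a sum with one term per bit. Once memory is given a price, each term is minimized on its own, and the minimizers form the optimal allocation.

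The ingredients have known sources. Decoding in sequence, and averaging over orderings and demands, come from \cite{BBJK,WTP1,YMA}. Our intermediate bound (\ref{eq:bits}) is known for one layer \cite{WTP1,YMA,KNL}, and for independent uniform bits it can also be deduced from \cite[Theorem 1]{KNL}. We evaluate the average as in the probabilistic proof of the Caro--Wei inequality \cite{AS}, which has a version for acyclic sets \cite{Gruber}. Pricing a shared resource is the multiplier method of \cite{Everett}. Our contribution is to combine these ideas into a complete argument in which the single-layer bound, the addition over layers, and both linear programs disappear.

One point in the statement needs care. Read literally, \cite[Theorem 1]{IZY} also asserts that every listed point is itself optimal. This is false, as two listed points can have the same budget and different loads. We prove the envelope formula for every budget, and we determine exactly which points are optimal. Finally, in an appendix that the main proof does not use, we show that the formula is unchanged if the users may cache bits of any layer and are not required to decode the layers.

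\textit{Notation:} We write $[K]=\{1,\dots,K\}$ and use $\oplus$ for bitwise XOR. Logarithms are to base $2$. Asymptotic notation refers to $F\to\infty$ with all other parameters fixed.

\section{System Model}\label{sec:model}
We use the model of \cite{IZY}. A server reaches $K$ users over a noiseless shared link. It holds $N\geq K$ independent files $W_1,\dots,W_N$, each made of $F$ independent uniform symbols from $\mathbb F_q$. User $k$ tolerates expected Hamming distortion $D_k$ per symbol, where $1-1/q\geq D_1\geq\dots\geq D_K\geq0$. Let $\rho$ be the rate-distortion function of the source, which is continuous. With $r_0=0$, define
\begin{equation}
r_l=\rho(D_l),\quad f_l=r_l-r_{l-1},\quad n_l=K-l+1,
\end{equation}
and $\bm r=[r_1,\dots,r_K]$. We exclude the trivial case $r_K=0$.

Each file is encoded separately by a fixed successive refinement code \cite{EC}. Layer $l$ has $f_lF+o(F)$ bits, and layers $1,\dots,k$ reproduce the file with distortion at most $D_k+o(1)$. Thus, layer $l$ is needed by the $n_l$ users $l,\dots,K$. We denote by $\mc B$ the set of bit positions in all layers of all files, so that $|\mc B|=Nr_KF+o(F)$, and by $l(b)$ the layer of $b\in\mc B$.

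\begin{definition}
An uncoded placement with budget $\mt$ copies each bit $b\in\mc B$ to a set of users $\mc S_b\subseteq\{l(b),\dots,K\}$, which depends on neither the demands nor the file contents. The cache $Z_k$ of user $k$ holds at most $m_kNF$ bits, where the server may choose any $m_k\in[0,r_k]$ with $\sum_km_k=\mt$.
\end{definition}

We do not assume that the files are placed alike. Writing $s_b=|\mc S_b|$, we have
\begin{equation}\label{eq:budget}
\sum_{b\in\mc B}s_b\leq \mt NF.
\end{equation}

Given a demand vector $\bm d\in[N]^K$, user $k$ requests layers $1,\dots,k$ of file $d_k$. Everything that the server then transmits is denoted by $X_{\bm d}$, and it may be any function of the files.

\begin{definition}
A load $R$ is achievable with budget $\mt$ if there is a sequence of uncoded placements such that, for every $\bm d$, a signal $X_{\bm d}$ of at most $RF+o(F)$ bits lets each user $k$ decode its request from $(X_{\bm d},Z_k)$ with error probability $o(1)$. The infimum of these loads is $R^*_{\mathfrak A}(\mt,\bm r)$. When only linear delivery is allowed, it is $R^*_{\mathfrak A,\mathfrak D}(\mt,\bm r)$.
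\end{definition}

Clearly, $R^*_{\mathfrak A}\leq R^*_{\mathfrak A,\mathfrak D}$. The only result that our proofs quote is the converse of the rate-distortion theorem \cite[Ch.~10]{CT}.

\begin{fact}\label{fact:rd}
If a sequence $S^n$ of $n$ source symbols can be reproduced from $V$ with expected distortion at most $D$ per symbol, then $H(V)\geq I(S^n;V)\geq n\rho(D)$.
\end{fact}

\section{Caching Scheme}\label{sec:scheme}
As in \cite{IZY}, the scheme of \cite{MN} is run on each layer. Let $\mc P$ be the set of integer vectors $\bm t=[t_1,\dots,t_K]$ with $0\leq t_l\leq n_l$ and $t_1\geq\dots\geq t_K$. For $\bm t\in\mc P$, define
\begin{equation}\label{eq:points}
m_{\bm t}=\sum_{l=1}^Kt_lf_l,\qquad R_{\bm t}=\sum_{l=1}^Kg_l(t_l)f_l,
\end{equation}
where $g_l(s)=(n_l-s)/(s+1)$. Let $\env$ be the lower convex envelope of the points $(m_{\bm t},R_{\bm t})$, $\bm t\in\mc P$. Its domain is $[0,\sum_kr_k]$, because $\sum_ln_lf_l=\sum_kr_k$.

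\subsection{Placement Phase}
Cut layer $l$ of file $j$ into $\binom{n_l}{t_l}$ equal pieces $W^{(l)}_{j,\mc S}$, one for each $\mc S\subseteq\{l,\dots,K\}$ of size $t_l$, and give this piece to the users in $\mc S$. Then $m_k=\sum_{l\leq k}t_lf_l/n_l\leq r_k$ and $\sum_km_k=m_{\bm t}$. Rounding leaves $o(F)$ bits over, which are not cached and are sent uncoded.

\subsection{Delivery Phase}
For each $l$ and each $\mc T\subseteq\{l,\dots,K\}$ of size $t_l+1$, send
\begin{equation}
\bigoplus_{k\in\mc T}W^{(l)}_{d_k,\mc T\setminus\{k\}}.
\end{equation}
Each user in $\mc T$ has cached every term but its own. Hence, user $k$ obtains a missing piece $W^{(l)}_{d_k,\mc S}$ from the signal with $\mc T=\mc S\cup\{k\}$. Since $\binom{n_l}{t_l+1}/\binom{n_l}{t_l}=g_l(t_l)$, the load is $R_{\bm t}$. Splitting every layer between two such schemes in fixed proportions achieves any convex combination of their points. Therefore,
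\begin{equation}\label{eq:ach}
R^*_{\mathfrak A}(\mt,\bm r)\leq R^*_{\mathfrak A,\mathfrak D}(\mt,\bm r)\leq\env(\mt).
\end{equation}

\section{Optimal Cache Allocation}
In this section, we first prove that (\ref{eq:ach}) is tight. Then, we read the optimal allocations off the proof.

\begin{theorem}[{\cite[Theorem 1]{IZY}}]\label{thm:main}
For $N\geq K$ and every $\mt\in[0,\sum_kr_k]$, the minimum worst-case load under uncoded placement is
\begin{equation}
R^*_{\mathfrak A,\mathfrak D}(\mt,\bm r)=R^*_{\mathfrak A}(\mt,\bm r)=\env(\mt).
\end{equation}
\end{theorem}

\begin{proof}
Let $R$ be achievable with budget $\mt$. By (\ref{eq:ach}), it suffices to show that $R\geq\env(\mt)$.

\textit{Step 1: Compression.} Fix $\bm d$ and an ordering of the users. Call a bit \emph{fresh} if it is requested by a user who comes strictly before every user caching it. Let $\mc F\subseteq\mc B$ be the set of fresh bits.

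Given $X_{\bm d}$ and the bits outside $\mc F$, run the users' decoders in order. When the turn of user $k$ comes, its cache is known, because any fresh bit in it was requested by an earlier user. With probability $1-o(1)$, no decoder errs, and we recover all of $\mc B$. Thus, $RF+|\mc B|-|\mc F|+o(F)$ bits describe the library with distortion at most $D_K+o(1)$. By Fact~\ref{fact:rd}, this takes at least $Nr_KF-o(F)=|\mc B|-o(F)$ bits. Hence,
\begin{equation}\label{eq:fresh}
|\mc F|\leq RF+o(F).
\end{equation}

\textit{Step 2: A random ordering.} Choose the ordering uniformly at random. Independently, choose $\bm d$ uniformly among the vectors with distinct entries, which exist as $N\geq K$. For a bit $b$ of layer $l$, exactly $n_l-s_b$ of the users $l,\dots,K$ do not cache $b$. Each of them requests $b$ with probability $1/N$, and precedes all of $\mc S_b$ with probability $1/(s_b+1)$. No two users request the same bit, so $b$ is fresh with probability $g_l(s_b)/N$. Averaging (\ref{eq:fresh}) gives
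\begin{equation}\label{eq:bits}
\sum_{b\in\mc B}g_{l(b)}(s_b)\leq RNF+o(F).
\end{equation}

\textit{Step 3: A supporting line.} The function $\env$ is convex, piecewise linear, nonnegative, and zero at its right endpoint. So it has a supporting line at $\mt$ with some slope $-\lambda\leq0$, that is,
\begin{equation}\label{eq:line}
R_{\bm t}+\lambda m_{\bm t}\geq\env(\mt)+\lambda\mt,\quad\forall\bm t\in\mc P.
\end{equation}
For $i\in[n_l]$, the gain from the $i$th copy of a bit in layer $l$ is
\begin{equation}\label{eq:gain}
\delta_{l,i}=g_l(i-1)-g_l(i)=\frac{n_l+1}{i(i+1)}.
\end{equation}
Let $t_l$ be the number of $i\in[n_l]$ with $\delta_{l,i}>\lambda$. Since $\delta_{l,i}$ decreases with $i$, the choice $s=t_l$ minimizes $g_l(s)+\lambda s$ over $s\in\{0,\dots,n_l\}$. Since $\delta_{l,i}$ and $n_l$ decrease with $l$, we have $\bm t\in\mc P$. Now add $\lambda$ times (\ref{eq:budget}) to (\ref{eq:bits}). As the library has $Nf_lF+o(F)$ bits in layer $l$, we get
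\begin{align}
(R+\lambda\mt)NF&\geq\sum_{b\in\mc B}\big(g_{l(b)}(s_b)+\lambda s_b\big)-o(F)\nonumber\\
&\geq(R_{\bm t}+\lambda m_{\bm t})NF-o(F).
\end{align}
Dividing by $NF$, letting $F\to\infty$ and applying (\ref{eq:line}) yields $R\geq\env(\mt)$.
\end{proof}

Next, we identify the points in (\ref{eq:points}) that are optimal.

\begin{corollary}\label{cor:thr}
Let $N\geq K$ and $\bm t\in\mc P$. Then
\begin{equation}\label{eq:corner}
R^*_{\mathfrak A}(m_{\bm t},\bm r)=\sum_{l=1}^K\frac{K-l+1-t_l}{t_l+1}f_l
\end{equation}
if and only if there is a threshold $\lambda\geq0$ such that, in every layer with $f_l>0$, we have $\delta_{l,i}\geq\lambda$ for $1\leq i\leq t_l$ and $\delta_{l,i}\leq\lambda$ for $t_l<i\leq n_l$.
\end{corollary}

\begin{proof}
The condition says that $t_l$ minimizes $g_l(s)+\lambda s$ whenever $f_l>0$. By Step~3, some vector in $\mc P$ attains all these minima, so the condition is equivalent to $\bm t$ minimizing $R_{\bm t}+\lambda m_{\bm t}$ over $\mc P$. This happens for some $\lambda\geq0$ exactly when $R_{\bm t}=\env(m_{\bm t})$.
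\end{proof}

\begin{remark}
In \cite[Theorem 1]{IZY}, equation (\ref{eq:corner}) is stated without the threshold condition. The condition cannot be dropped. For $K=2$ and $f_1=f_2=f>0$, the vectors $[2,0]$ and $[1,1]$ both have budget $2f$, while their loads are $f$ and $f/2$. The envelope formula is not affected.
\end{remark}

Reference \cite{IZY} treats meeting the target $D_k$ as equivalent to decoding layers $1,\dots,k$, and Section~\ref{sec:model} follows this convention. The next result shows that the convention does not change the optimal load.

\begin{proposition}\label{prop:dist}
Let $N\geq K$ and $\mt\in[0,\sum_kr_k]$. Suppose that the caches still hold uncoded bits of the layers, but that each $\mc S_b$ may be any subset of $[K]$. Suppose also that user $k$ need only reproduce $W_{d_k}$ with expected distortion at most $D_k+o(1)$. Then the minimum worst-case load remains $\env(\mt)$.
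\end{proposition}

\begin{proof}
The scheme in Section~\ref{sec:scheme} still applies. The converse is given in Appendix~\ref{app:dist}.
\end{proof}

\section{Discussion and Numerical Results}
Corollary~\ref{cor:thr} gives a rule for spending the budget. List the pairs $(l,i)$ by decreasing gain $\delta_{l,i}$. Each pair in turn raises $t_l$ from $i-1$ to $i$, which uses $f_l$ of the budget and lowers the load by $\delta_{l,i}f_l$. The vectors before and after this step share the threshold $\lambda=\delta_{l,i}$, so the segment between their points lies on $\env$.

\subsection{Systems with at Most Five Users}
The rule in \cite{IZY} proceeds in rounds. Round $i$ adds an $i$th copy to each layer with $n_l\geq i$, in increasing order of $l$. By (\ref{eq:gain}), the last gain in round $i$ is $1/i$, and the first gain in round $i+1$ is $(K+1)/((i+1)(i+2))$. Since $(i+1)(i+2)\geq6i$ for every integer $i$, this rule follows decreasing gains whenever $K\leq5$, and is then optimal.

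\begin{example}
For $K=3$, the gains are $2,\frac32,1,\frac23,\frac12,\frac13$, and they belong to layers $1,2,3,1,2,1$. For $\bm r=[0.5,0.7,1]$, the corner points are $(0,2.2)$, $(0.5,1.2)$, $(0.7,0.9)$, $(1,0.6)$, $(1.5,\frac4{15})$, $(1.7,\frac16)$ and $(2.2,0)$, in agreement with \cite{IZY}.
\end{example}

\subsection{Systems with More Than Five Users}
For $K\geq6$, we have $\delta_{1,2}=(K+1)/6>1=\delta_{K,1}$. A second copy of the base layer is then worth more than a first copy of the last layer, and allocation in rounds can be suboptimal.

\begin{example}
Let $K=6$, $f_l=f>0$ for all $l$, and $\mt=6f$. Allocation in rounds selects $\bm t=[1,1,1,1,1,1]$, with load $15f/2$. The threshold $\lambda=1$ selects $\bm t=[2,1,1,1,1,0]$, which attains the optimal load $22f/3$.
\end{example}

\section{Conclusion}
In this paper, we have given a short proof of the trade-off of \cite{IZY} between the delivery load and the memory budget, for uncoded placement and $N\geq K$. Charging each bit for its load and its memory at a common price yields both the converse and the optimal allocation, which is a threshold rule on the gains $(K-l+2)/(i(i+1))$. We have also shown that the trade-off is unchanged when the users may cache bits of any layer and are judged by distortion alone. Coded placement and the case $N<K$ are outside the scope of these results.

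\appendices
\section{Proof of Proposition \ref{prop:dist}}\label{app:dist}
Let $R$ be achievable in the relaxed model, where (\ref{eq:budget}) still holds. We repeat the three steps, allowing a user to learn a bit only in part.

Let $Y_b$ be the value of bit $b$. Let $\mc B_j$ be the set of bit positions of file $j$, let $Y^j$ collect their values, and let $Y=(Y^1,\dots,Y^N)$. Order each $\mc B_j$, and write $Y_{<b}$ for the bits of the same file that precede $b$. As in \cite{KNL}, we use the $N$ cyclic demand vectors $d_k\equiv k+i\pmod N$, $i\in[N]$. Each has distinct entries. For every $k$ and $j$, exactly one of them has $d_k=j$, and we call its signal $X^{k,j}$. For $b\in\mc B_j$, define
\begin{align}
p_{k,b}&=1-H(Y_b\mid X^{k,j},Z_k,Y_{<b}),\\
e_{k,j}&=I(W_j;X^{k,j}\mid Y).
\end{align}
Note that $p_{k,b}\in[0,1]$, and that $p_{k,b}=1$ for $k\in\mc S_b$.

The chain rule gives $I(Y^j;X^{k,j},Z_k)\leq\sum_{b\in\mc B_j}p_{k,b}$. Since $Z_k$ is a function of $Y$ and the files are independent,
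\begin{equation*}
I(W_j;X^{k,j},Z_k\mid Y^j)\leq I(W_j;X^{k,j},Y\mid Y^j)=e_{k,j}.
\end{equation*}
The left sides of these two bounds add up to $I(W_j;X^{k,j},Z_k)$. Hence, by Fact~\ref{fact:rd},
\begin{equation}\label{eq:need}
\sum_{b\in\mc B_j}p_{k,b}+e_{k,j}\geq r_kF-o(F).
\end{equation}

\textit{Step 1.} Fix a cyclic demand vector $\bm d$ and an ordering of the users. Let $\mc F_k$ be the set of all $b\in\mc B_{d_k}$, in any layer, for which $k$ strictly precedes every user in $\mc S_b$. Expand $H(Y\mid X_{\bm d})$ by the chain rule, taking first the bits outside $\bigcup_k\mc F_k$, and then the sets $\mc F_k$ in the order of the users, each in the order of its file. When $b\in\mc F_k$ is reached, all bits of $Z_k$ and $Y_{<b}$ have already been taken, so its term is at most $1-p_{k,b}$. Every other term is at most $1$, and thus
\begin{equation}
H(Y\mid X_{\bm d})\leq|\mc B|-\sum_k\sum_{b\in\mc F_k}p_{k,b}.
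\end{equation}
Fact~\ref{fact:rd} gives $H(Y)\geq|\mc B|-o(F)$. Moreover, the files are independent given $Y$, so
\begin{equation*}
H(X_{\bm d}\mid Y)\geq I(W_{d_1},\dots,W_{d_K};X_{\bm d}\mid Y)\geq\sum_ke_{k,d_k}.
\end{equation*}
As $H(X_{\bm d})=H(Y)-H(Y\mid X_{\bm d})+H(X_{\bm d}\mid Y)$, we obtain
\begin{equation}\label{eq:fresh2}
\sum_k\Big(\sum_{b\in\mc F_k}p_{k,b}+e_{k,d_k}\Big)\leq RF+o(F).
\end{equation}

\textit{Step 2.} Sum (\ref{eq:fresh2}) over the $N$ demand vectors and average over the orderings. With $x_b=\sum_kp_{k,b}\in[s_b,K]$, this gives
\begin{equation}\label{eq:bits2}
\sum_{b\in\mc B}\frac{x_b-s_b}{s_b+1}+\sum_{k,j}e_{k,j}\leq RNF+o(F).
\end{equation}

\textit{Step 3.} Take $\lambda$ and $\bm t$ as in the proof of Theorem~\ref{thm:main}. For $s\in\{0,\dots,K\}$ and $x\in[0,K]$, define
\begin{equation*}
h_s(x)=\frac{x-s}{s+1}+\lambda s,\quad c(x)=\min\Big\{\lambda x,\min_{s\leq x}h_s(x)\Big\}.
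\end{equation*}
Observe that $h_s(x)-\lambda x=(x-s)\big(\frac1{s+1}-\lambda\big)$. Replacing the condition $s\leq x$ by $\lambda(s+1)\geq1$ therefore only adds or removes terms that are at least $\lambda x$, and leaves $c(x)$ unchanged. Thus, $c$ is the minimum of a fixed family of nondecreasing affine functions, so it is concave and nondecreasing. Since $c(0)=0$ and $c(1)\leq h_0(1)=1$, the weights
\begin{equation}
w_k=c(n_k)-c(n_k-1)
\end{equation}
lie in $[0,1]$. These are the greedy weights of \cite{Edmonds} for the set function $\mc U\mapsto c(|\mc U|)$.

For a fixed $b$, let $P_k=\sum_{i\geq k}p_{i,b}$, with $P_{K+1}=0$. Then $P_{k+1}\leq n_k-1$, and concavity gives
\begin{align*}
c(P_k)-c(P_{k+1})&\geq c(n_k-1+p_{k,b})-c(n_k-1)\\
&\geq w_kp_{k,b}.
\end{align*}
Summing over $k$, we get $h_{s_b}(x_b)\geq c(x_b)\geq\sum_kw_kp_{k,b}$. Now add $\lambda$ times (\ref{eq:budget}) to (\ref{eq:bits2}). Using $0\leq w_k\leq1$ and (\ref{eq:need}),
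\begin{align}
&(R+\lambda\mt)NF+o(F)\nonumber\\
&\qquad\geq\sum_{k,j}w_k\Big(\sum_{b\in\mc B_j}p_{k,b}+e_{k,j}\Big)\nonumber\\
&\qquad\geq NF\sum_kw_kr_k-o(F).
\end{align}
Finally, $h_s(n_l)=g_l(s)+\lambda s$ and $h_{n_l}(n_l)=\lambda n_l$, so that $c(n_l)=g_l(t_l)+\lambda t_l$. Consequently,
\begin{equation*}
\sum_kw_kr_k=\sum_lf_l\sum_{k\geq l}w_k=\sum_lf_lc(n_l)=R_{\bm t}+\lambda m_{\bm t}.
\end{equation*}
Letting $F\to\infty$ and applying (\ref{eq:line}) gives $R\geq\env(\mt)$.\hfill$\square$

\end{document}
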